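\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\EI}{\operatorname{EI}}

\title{A Short Proof of the Simple-Regret Certificate\\
for Expected Improvement with Stochastic Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected improvement (EI) with a stochastic kriging (SK) surrogate is a standard method for optimizing a simulator whose noise variance is unknown and depends on the input. Wang, Xia, Wang and Ng (2026) proved a high-probability bound on its simple regret that covers every global quantile incumbent, every replication size and every quantile recommendation rule. We give a short, self-contained proof of this theorem, with the same constants and the same generality. We condition on the standardized within-batch residuals before the search starts, after which one likelihood ratio yields the SK confidence bound. We replace the inversion and minimization of the EI function by a tangent-line inequality. All the required properties of SK are read off one orthogonal projection. No self-normalized concentration theorem is invoked, and the confidence width comes out slightly smaller. We also give a short proof that $\Theta(\log T)$ replications minimize the resulting kernel-specific bound.
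\end{abstract}

\section{Introduction}

In simulation optimization, a fixed number of noisy runs must be spent on finding one good design. A common approach fits a stochastic kriging (SK) model to replicated outputs \citep{ankenman} and samples next where the expected improvement (EI) is largest \citep{jones}. With unknown heteroscedastic noise, the user must decide which value to improve upon, how many replications to take at each point, and which point to return.

\citet{wxwn} settle these three choices by minimizing one bound on the simple regret, which they call a certificate (their Theorem~5.6). Their proof passes through seven auxiliary results (their Lemma~4.2, Theorem~4.4 and Lemmas~5.1--5.5) and imports a self-normalized confidence inequality from \citet{kk}. We know of no other proof. This paper proves the same theorem from three short auxiliary results. The only probabilistic tools that we do not prove are textbook ones: the sampling theory of normal data, Jensen's inequality and Ville's inequality.

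Our contribution consists of three simplifications.

First, we remove the auxiliary estimator from the confidence analysis. A sample variance may be too small, so the plug-in noise level is not valid on every sample path. The original proof therefore builds a second predictor from the unknown true variances, refines the filtration by half-steps, applies the imported inequality to that predictor, and transfers the result back. We observe that the event on which all sample variances are accurate depends only on the standardized within-batch residuals. These are independent of all standardized batch means, however the points are chosen, so the event can be revealed \emph{at time zero}. A likelihood ratio for the actual predictor is then a supermartingale on that event.

Second, we treat EI through its tangent lines. The original proof compares the posterior variances at two points, inverts the EI function, bounds the inverse, and solves a constrained minimization problem to find the incumbent penalty. In our proof, the three branches of that penalty are three bounds on a single affine function. Neither the variance comparison nor the inverse function is needed.

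Third, we view SK as exact interpolation in a larger Hilbert space. The prediction error, the information gain, and the upper and lower bounds on the posterior variance then come from the same projection. This replaces the separate Schur-complement, matrix-order and variance-update calculations.

We retain the outline of \citet{wxwn}, which goes from a confidence bound to a bound at each sampled point and then to the recommendation. The chi-squared union bound and the last of these steps are also theirs.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the facts on SK and EI. Section~\ref{sec:conf} describes the procedure and gives the confidence bound. Section~\ref{sec:cert} gives the certificate, Section~\ref{sec:design} recovers the design choices, and Section~\ref{sec:summary} is a summary. Appendices~\ref{app:proj}--\ref{app:main} contain the entire proof of the main theorem. The last two appendices concern only its consequences.

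\section{Related Works}\label{sec:related}

\subsection{Regret analysis of EI}

Quantile-based versions of EI for noisy simulators were proposed by \citet{huang} and \citet{picheny}. \citet{bull} obtained rates in the noise-free case by comparing EI with the true improvement, and a sharp constant for this comparison appears in \citet[Proposition~1]{zhangchen}. For noisy observations, \citet{wangfreitas} compare EI at the selected point with EI at the incumbent point and use a lower bound on the posterior variance; see \citet{wwnp} for a study of several incumbents. Both \citet{wxwn} and the present paper use this device. We also take from \citet{wxwn} the monotonicity of the ratio $\tau/\phi$ in \eqref{eq:mills} below. The tangent inequality is simply the convexity of $\tau$. They use one instance of it to optimize the certificate, whereas we use it to prove the certificate.

\subsection{Confidence bounds for kernel regression}

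Likelihood-ratio confidence sequences are classical \citep{robbins}. \citet{neiswanger}, \citet{flynn} and \citet{kkmm} develop them for kernel regression with a known noise level, and the last two papers obtain a width of the form found in Theorem~\ref{thm:conf}. What we add is the conditioning that lets this method run directly on estimated variances.

The interpretation of noisy regression as interpolation is also known \citep[Section~3.4]{kanagawa}; see \citet{lahr} for its use in error bounds. Part~(a) of Lemma~\ref{lem:proj} combines the hypercircle inequality \citep{golomb} with a heteroscedastic form of the identity of \citet{zhdanov}. Part~(b) and its use to locate a point of small variance go back to \citet{srinivas}. We prove these facts here rather than cite them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic Kriging and Expected Improvement}

We minimize $f:\mathcal X\to\mathbb R$, and write $x^\star$ for a minimizer and $f^\star=f(x^\star)$.

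\begin{assumption}\label{ass:f}
The set $\mathcal X\subset\mathbb R^d$ is nonempty and compact. The kernel $k$ is continuous, with $0<k_{\min}\le k(x,x)\le1$. The function $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $k$, and $\|f\|\le B_f$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Given the past, the replications at a selected point $x$ are independent $N(f(x),v(x))$ variables, where $0<v(x)\le V_\star<\infty$.
\end{assumption}

These are the assumptions of \citet{wxwn}, except that we omit their uniform lower bound on $v$.

The budget is $T$. Each selected point receives $b$ replications, where $2\le b\le\lfloor T/2\rfloor$, so there are $N=\lfloor T/b\rfloor$ batches. Batch $q$ has location $x_q$, sample mean $\bar Y_q$ and sample variance $S_q^2$. For a fixed $v_0>0$, set $r_q^2=\max\{v_0,S_q^2\}/b$. The SK predictor and its variance are
\[
\mu_n(x)=\mathbf k_n(x)^\top(K_n+R_n)^{-1}\bar Y_{1:n},\qquad
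\sigma_n^2(x)=k(x,x)-\mathbf k_n(x)^\top(K_n+R_n)^{-1}\mathbf k_n(x),
\]
where $\mathbf k_n(x)=(k(x,x_q))_{q\le n}$, $K_n=(k(x_p,x_q))_{p,q\le n}$ and $R_n=\operatorname{diag}(r_1^2,\dots,r_n^2)$. In particular, $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. The function $\tau(z)=\mathbb E(z-Z)_+=z\Phi(z)+\phi(z)$ is positive and increasing. The EI over an incumbent value $\xi$ is
\[
\EI_n(x;\xi)=\sigma_n(x)\,\tau\!\left(\frac{\xi-\mu_n(x)}{\sigma_n(x)}\right).
\]
We use two elementary facts about $\tau$. The first is the tangent inequality: for $a,z\in\mathbb R$ and $\sigma>0$,
\begin{equation}\label{eq:tangent}
\sigma\tau(a/\sigma)=\mathbb E(a-\sigma Z)_+
\ge\mathbb E\bigl[(a-\sigma Z)\mathbf 1_{\{Z\le z\}}\bigr]
=a\Phi(z)+\sigma\phi(z).
\end{equation}
The second follows by substituting $t=z-Z$ in the integrals that define $\Phi$ and $\tau$:
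\begin{equation}\label{eq:mills}
\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{zt-t^2/2}\,dt,\qquad
\frac{\tau(z)}{\phi(z)}=\int_0^\infty t\,e^{zt-t^2/2}\,dt.
\end{equation}
Thus $\tau/\phi$ is increasing, and $m:=\phi/\Phi$ decreases strictly from $\infty$ to $0$.

\subsection{Information Gain and Posterior Variance}

Let $\gamma_0=0$, and define the maximum information gain and a logarithmic factor by
\[
\gamma_n=\sup_{1\le j\le n}\ \sup_{a_1,\dots,a_j\in\mathcal X}
\frac12\log\det\Bigl(I_j+\frac b{v_0}\bigl(k(a_p,a_q)\bigr)_{p,q\le j}\Bigr),
\qquad
\ell_n=\log\frac{1+nb/v_0}{k_{\min}}.
\]
For each batch, put
\[
s_q=\sigma_{q-1}(x_q),\qquad
\Delta_q=\frac{(\bar Y_q-f(x_q))^2}{r_q^2}-\frac{(\bar Y_q-\mu_{q-1}(x_q))^2}{s_q^2+r_q^2}.
\]
The next lemma is deterministic: it holds for arbitrary points and outputs.

\begin{lem}\label{lem:proj}
Under Assumption~\ref{ass:f}, for all $0\le n\le N$ and $x\in\mathcal X$:
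\begin{enumerate}
\item[(a)] $(f(x)-\mu_n(x))^2\le\bigl(B_f^2+\sum_{q\le n}\Delta_q\bigr)\sigma_n^2(x)$;
\item[(b)] $\sum_{q\le n}\log(1+s_q^2/r_q^2)\le2\gamma_n$;
\item[(c)] $\sigma_n^2(x)$ is nonincreasing in $n$ and lies in $[e^{-\ell_n},1]$, and $\sigma_n^2(x_q)\le r_q^2/(1+r_q^2)$ for $q\le n$.
\end{enumerate}
\end{lem}

\section{The EI Procedure and Finite-Sample SK Confidence}\label{sec:conf}

\subsection{The Generic Procedure}

The procedure of \citet{wxwn} takes arbitrary real coefficients $\mathbf c=(c_0,\dots,c_{N-1})$ and $d_T$. For $n=0,\dots,N-1$, it computes
\[
\xi_n=\min_{x\in\mathcal X}\{\mu_n(x)-c_n\sigma_n(x)\},\qquad
x_{n+1}\in\arg\max_{x\in\mathcal X}\EI_n(x;\xi_n),
\]
and runs a batch at $x_{n+1}$. It returns
\[
\hat x_T\in\arg\min_{x\in\{x_1,\dots,x_N\}}\{\mu_N(x)+d_T\sigma_N(x)\}.
\]
The extrema exist because $\mathcal X$ is compact, $\mu_n$ and $\sigma_n$ are continuous, and $\sigma_n>0$. Any measurable rule may break ties, with or without independent randomization.

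\subsection{Confidence Bound with Estimated Variances}

Fix $\delta\in(0,1)$ and let $\alpha=\delta/(4N)$. Writing $\chi^2_{b-1,p}$ for the $p$-quantile of the $\chi^2_{b-1}$ law, define
\[
\kappa=\max\Bigl\{1,\frac{b-1}{\chi^2_{b-1,\alpha}}\Bigr\},\qquad
h=\max\Bigl\{1,\frac{\chi^2_{b-1,1-\alpha}}{b-1}\Bigr\},\qquad
W=h\max\{v_0,V_\star\},
\]
\[
\Lambda_n=B_f+\sqrt{2\kappa\bigl(\gamma_n+\log(2/\delta)\bigr)}.
\]

\begin{thm}\label{thm:conf}
Under Assumptions~\ref{ass:f} and~\ref{ass:noise}, the following holds with probability at least $1-\delta$. We have $r_q^2\le W/b$ for all $q\le N$, and, for all $0\le n\le N$ and $x\in\mathcal X$,
\begin{equation}\label{eq:conf}
|f(x)-\mu_n(x)|\le\sqrt{B_f^2+2\kappa\bigl(\gamma_n+\log(2/\delta)\bigr)}\;\sigma_n(x)\le\Lambda_n\sigma_n(x).
\end{equation}
\end{thm}

By Lemma~\ref{lem:proj}(a), only the scalar sum $\sum_q\Delta_q$ has to be controlled. Up to scaling and the term in Lemma~\ref{lem:proj}(b), this sum is a log-likelihood ratio.

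\section{The Simple-Regret Certificate}\label{sec:cert}

\subsection{Regret at a sampled point}

For $\lambda>0$, let $z_\lambda$ solve $m(z_\lambda)=\lambda$. Then $\lambda+z_\lambda=\tau(z_\lambda)/\Phi(z_\lambda)>0$. As in \citet{wxwn}, set
\[
\bar q_n(c)=\sqrt{(c_+)^2+\ell_n},\qquad
A(\lambda,c)=
\begin{cases}
0,&c\ge\lambda,\\
\lambda-c,&-z_\lambda<c<\lambda,\\
\tau(-c)/\Phi(z_\lambda),&c\le-z_\lambda.
\end{cases}
\]

\begin{lem}\label{lem:point}
Let Assumption~\ref{ass:f} hold, and let $n<N$ and $\lambda>0$. If $|f-\mu_n|\le\lambda\sigma_n$ on $\mathcal X$, then
\[
f(x_{n+1})-f^\star\le\bigl\{\lambda+\bar q_n(c_n)+A(\lambda,c_n)\bigr\}s_{n+1}.
\]
\end{lem}

The proof tests the optimality of $x_{n+1}$ against two points. The incumbent point gives $\bar q_n$, and $x^\star$ gives $A$.

\subsection{Regret of the recommendation}

Define
\[
D_T(\mathbf c)=\max_{0\le n<N}\bigl\{\Lambda_n+\bar q_n(c_n)+A(\Lambda_n,c_n)\bigr\},
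\]
\[
\eta_T=\sqrt{\frac{2\gamma_N}{N\log(1+b/W)}},\qquad
\omega_T=\sqrt{\frac W{b+W}},\qquad
\zeta_T=\min\{\eta_T,\omega_T\}.
\]
We can now state the main theorem.

\begin{thm}[{\citealp[Theorem~5.6]{wxwn}}]\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold. For every integer $2\le b\le\lfloor T/2\rfloor$, every $\mathbf c\in\mathbb R^N$ and every $d_T\in\mathbb R$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
f(\hat x_T)-f^\star\le D_T(\mathbf c)\eta_T+(\Lambda_N+d_T)_+\zeta_T+(\Lambda_N-d_T)_+\omega_T.
\end{equation}
\end{thm}

Our proof uses $\Lambda_n$ only through \eqref{eq:conf}. The theorem therefore remains true if $\Lambda_n$ is replaced throughout by the smaller coefficient displayed there.

\section{Design Choices and Regret Rates}\label{sec:design}

This section is not needed for Theorem~\ref{thm:main}. It recovers the conclusions that \citet{wxwn} draw from the certificate.

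\subsection{Choice of the two quantile coefficients}

\begin{cor}[{\citealp[Sections~6.1 and~6.2]{wxwn}}]\label{cor:design}
The right side of \eqref{eq:main} is minimized by $c_n=\Lambda_n$ and $d_T=\Lambda_N$. For these choices it is at most
\begin{equation}\label{eq:R}
8\sqrt{\Bigl(\Lambda_N^2+\log\frac{1+T/v_0}{k_{\min}}\Bigr)\frac{b\,\gamma_N}{T\log(1+b/W)}}.
\end{equation}
\end{cor}

\subsection{Choice of the replication size}

Suppose that $\gamma_N\le G_k(bN/v_0)$ for a function $G_k$ that depends only on the kernel and the domain. Put $g_T=G_k(T/v_0)$.

\begin{assumption}\label{ass:G}
The function $G_k$ is nondecreasing, and $G_k(2u)\le C_kG_k(u)$ for a constant $C_k$ and all large $u$. Moreover, $\log T=O(g_T)$ and $g_T=o(\sqrt{T\log\log T})$.
\end{assumption}

Hadamard's determinant inequality gives a second bound on $\gamma_N$, so
\[
\gamma_N\le\bar\gamma(b):=\min\Bigl\{G_k(bN/v_0),\ \frac N2\log(1+b/v_0)\Bigr\}.
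\]
Let $\overline{\mathcal R}_T(b)$ be \eqref{eq:R} with $\gamma_N$ replaced by $\bar\gamma(b)$, also inside $\Lambda_N$. Note that $N$, $\kappa$ and $W$ depend on $b$.

\begin{thm}[{\citealp[Theorem~6.5 and the ensuing rate]{wxwn}}]\label{thm:rep}
Fix $\delta$, let Assumptions~\ref{ass:f}, \ref{ass:noise} and~\ref{ass:G} hold, and let $T\to\infty$. Every minimizer of $\overline{\mathcal R}_T$ over $2\le b\le\lfloor T/2\rfloor$ is $\Theta(\log T)$. For any $b=\Theta(\log T)$,
\begin{equation}\label{eq:rate}
\overline{\mathcal R}_T(b)=O\Bigl(g_T\sqrt{\frac{\log T}{T\log\log T}}\Bigr).
\end{equation}
\end{thm}

\citet{wxwn} take from \citet{vakili} the bounds $g_T=O((\log T)^{d+1})$ for the squared-exponential kernel and $g_T=\widetilde O(T^{d/(2\nu+d)})$ for the Mat\'ern kernel with $\nu>d/2$. Inserting them in \eqref{eq:rate} gives their rates $\widetilde O(T^{-1/2})$ and $\widetilde O(T^{-(2\nu-d)/(4\nu+2d)})$.

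\section{Summary}\label{sec:summary}

The simple-regret certificate for EI with estimated heteroscedastic variances follows from a projection, a likelihood ratio and a tangent-line inequality. The estimated variances require only a union bound once the standardized residuals are revealed in advance. The argument covers the whole range of incumbents, replication sizes and recommendation rules with no loss in the constants.

\appendix

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

\begin{proof}
Work in the orthogonal sum $\mathcal H\oplus\mathbb R^N$, with standard basis $e_1,\dots,e_N$ in the second summand. Put
\[
k_x=k(\cdot,x),\qquad \psi_q=k_{x_q}+r_qe_q,\qquad
F=f+\sum_{q\le n}\frac{\bar Y_q-f(x_q)}{r_q}\,e_q.
\]
Then $\langle F,k_x\rangle=f(x)$, and $\langle F,\psi_q\rangle=\bar Y_q$ for $q\le n$. For $j\le n$, let $P_j$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_j$. These vectors have Gram matrix $K_j+R_j$, so $P_jk_x$ has coefficient vector $(K_j+R_j)^{-1}\mathbf k_j(x)$. Hence
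\begin{equation}\label{eq:proj}
\mu_j(x)=\langle F,P_jk_x\rangle,\qquad \sigma_j(x)=\|k_x-P_jk_x\|.
\end{equation}
Since $e_q$ is orthogonal to $\mathcal H$ and to $\psi_1,\dots,\psi_{q-1}$, Gram--Schmidt turns $\psi_q$ into $\tilde\psi_q=\psi_q-P_{q-1}k_{x_q}$, and
\begin{equation}\label{eq:gs}
\|\tilde\psi_q\|^2=s_q^2+r_q^2,\qquad
\langle F,\tilde\psi_q\rangle=\bar Y_q-\mu_{q-1}(x_q).
\end{equation}

(a) By \eqref{eq:proj}, $f(x)-\mu_n(x)=\langle F-P_nF,\,k_x-P_nk_x\rangle$. By \eqref{eq:gs},
\[
\|F-P_nF\|^2=\|F\|^2-\sum_{q\le n}\frac{\langle F,\tilde\psi_q\rangle^2}{\|\tilde\psi_q\|^2}
=\|f\|^2+\sum_{q\le n}\Delta_q.
\]
Apply the Cauchy--Schwarz inequality.

(b) Gram--Schmidt preserves the Gram determinant, so
\[
\prod_{q\le n}(1+s_q^2/r_q^2)=\det(I_n+R_n^{-1}K_n).
\]
The right side is a polynomial in the $r_q^{-2}$ whose coefficients are the principal minors of $K_n$, which are nonnegative. Raising each $r_q^{-2}$ to $b/v_0$ bounds it by $e^{2\gamma_n}$.

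(c) By \eqref{eq:proj}, $\sigma_n(x)$ is the distance from $k_x$ to a subspace that grows with $n$. It is therefore nonincreasing and at most $\|k_x\|\le1$. With $t=1/(1+r_q^2)$,
\[
\sigma_n^2(x_q)\le\|k_{x_q}-t\psi_q\|^2\le(1-t)^2+t^2r_q^2=\frac{r_q^2}{1+r_q^2}.
\]
Finally, write $P_nk_x=\sum_{q\le n}w_q\psi_q$, so that $\sigma_n^2(x)=\|k_x-\sum w_qk_{x_q}\|^2+\sum r_q^2w_q^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\sqrt{k_{\min}}\le\|k_x\|\le\Bigl\|k_x-\sum w_qk_{x_q}\Bigr\|+\sum|w_q|
\le\sigma_n(x)\sqrt{1+\sum r_q^{-2}}\le\sigma_n(x)\sqrt{1+nb/v_0}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

We use the inequality of \citet{ville}: a nonnegative supermartingale with $M_0\le1$ satisfies $\mathbb P(\max_nM_n\ge a)\le1/a$ for every $a>0$.

\begin{proof}
Let $Y_{qi}$ be the $i$th output of batch $q$, and set $Z_{qi}=(Y_{qi}-f(x_q))/\sqrt{v(x_q)}$. Each row of this array is a standard normal vector given the past, so all the $Z_{qi}$ are independent standard normals. Let $\mathcal F_0$ be generated by the residuals $Z_{qi}-\bar Z_q$ of \emph{all} $N$ batches, together with any tie-breaking randomization. The row means $\bar Z_q$ are independent $N(0,1/b)$ variables, jointly independent of $\mathcal F_0$.

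Each ratio $S_q^2/v(x_q)=\sum_i(Z_{qi}-\bar Z_q)^2/(b-1)$ is $\mathcal F_0$-measurable and has law $\chi^2_{b-1}/(b-1)$. Hence the event
\[
\mathcal V=\{1/\kappa\le S_q^2/v(x_q)\le h\text{ for all }q\le N\}
\]
belongs to $\mathcal F_0$ and has probability at least $1-2N\alpha=1-\delta/2$. On $\mathcal V$ we have $r_q^2\le W/b$ and $v(x_q)/b\le\kappa r_q^2$.

Let $\mathcal F_q$ be generated by $\mathcal F_0$ and $\bar Z_1,\dots,\bar Z_q$. Given $\mathcal F_{q-1}$, the quantities $x_q$, $r_q$, $s_q$ and $\mu_{q-1}$ are known, and $\bar Y_q\sim N(f(x_q),v(x_q)/b)$. Let $L_q$ be the density of
\[
N\bigl(\mu_{q-1}(x_q),\,\kappa(s_q^2+r_q^2)\bigr)
\quad\text{with respect to}\quad
N\bigl(f(x_q),\,\kappa r_q^2\bigr).
\]
It has mean one under the second law. It is also convex, being the exponential of a convex quadratic. On $\mathcal V$, the second law is obtained by adding an independent centered normal variable to $\bar Y_q$, so Jensen's inequality gives $\mathbb E[L_q(\bar Y_q)\mid\mathcal F_{q-1}]\le1$ there. Thus
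\[
M_n=\mathbf 1_{\mathcal V}\prod_{q\le n}L_q(\bar Y_q)
=\mathbf 1_{\mathcal V}\exp\Bigl\{\sum_{q\le n}\Bigl(\frac{\Delta_q}{2\kappa}-\frac12\log(1+s_q^2/r_q^2)\Bigr)\Bigr\}
\]
is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, the event $\mathcal V$ occurs and $M_n<2/\delta$ for all $n\le N$. Lemma~\ref{lem:proj}(b) then gives $\sum_{q\le n}\Delta_q\le2\kappa(\gamma_n+\log(2/\delta))$, and Lemma~\ref{lem:proj}(a) gives \eqref{eq:conf}.
\end{proof}

\section{Proof of Lemma~\ref{lem:point}}\label{app:point}

\begin{proof}
Drop the index $n$. Write $x=x_{n+1}$ and $s=\sigma(x)$, and define
\[
u=\frac{\mu(x)-\xi}{s},\qquad U(t)=\xi-\mu(x^\star)+t\,\sigma(x^\star).
\]
The function $U$ is affine and increasing. The definition of $\xi$ gives $u\ge c$ and $U(c)\le0$, and the largest value of EI is $s\tau(-u)$. The confidence bounds at $x$ and $x^\star$ give
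\[
f(x)-f^\star\le(\lambda+u)s+U(\lambda).
\]
It remains to show that $u\le\bar q(c)$ and $U(\lambda)\le A(\lambda,c)s$.

\emph{The bound on $u$.} We may assume $u>c_+$. A point $y$ that attains the minimum defining $\xi$ has EI equal to $\sigma(y)\tau(-c)$. Lemma~\ref{lem:proj}(c), the optimality of $x$, and the monotonicity of $\tau$ and of $\tau/\phi$ give
\[
e^{-\ell/2}\le\frac{\sigma(y)}s\le\frac{\tau(-u)}{\tau(-c)}
\le\frac{\tau(-u)}{\tau(-c_+)}\le\frac{\phi(u)}{\phi(c_+)}.
\]
This says that $u^2\le(c_+)^2+\ell$.

\emph{The bound on $U(\lambda)$.} The EI at $x^\star$ is at most $s\tau(-u)\le s\tau(-c)$. Applying \eqref{eq:tangent} at $x^\star$ and dividing by $\Phi(z)$, we get
\begin{equation}\label{eq:U}
U(m(z))\le s\,\tau(-c)/\Phi(z)\qquad\text{for every }z\in\mathbb R.
\end{equation}
If $c\ge\lambda$, then $U(\lambda)\le U(c)\le0$. If $c\le-z_\lambda$, take $z=z_\lambda$ in \eqref{eq:U}. Otherwise $c<\lambda<m(-c)$, because $m$ is decreasing. The affine inequality $U(t)\le(t-c)s$ holds at $t=c$. It holds at $t=m(-c)$ by \eqref{eq:U}, since $\tau(-c)/\Phi(-c)=m(-c)-c$. It therefore holds at $t=\lambda$.
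\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Work on the event of Theorem~\ref{thm:conf}, and choose $j\le N$ to minimize $s_j$. Since $s_j\le1$ and $r_q^2\le W/b$, concavity of the logarithm and Lemma~\ref{lem:proj}(b) give
\[
Ns_j^2\log(1+b/W)\le N\log(1+s_j^2b/W)\le\sum_{q\le N}\log(1+s_q^2/r_q^2)\le2\gamma_N.
\]
Thus $s_j\le\eta_T$, and Lemma~\ref{lem:point} gives $f(x_j)-f^\star\le D_T(\mathbf c)\eta_T$. By \eqref{eq:conf} and the definition of $\hat x_T$,
\begin{align*}
f(\hat x_T)-f(x_j)
&\le\mu_N(\hat x_T)-\mu_N(x_j)+\Lambda_N\{\sigma_N(x_j)+\sigma_N(\hat x_T)\}\\
&\le(\Lambda_N+d_T)\sigma_N(x_j)+(\Lambda_N-d_T)\sigma_N(\hat x_T).
\end{align*}
By Lemma~\ref{lem:proj}(c), $\sigma_N\le\omega_T$ at every sampled point, and $\sigma_N(x_j)\le s_j\le\eta_T$. Hence $\sigma_N(x_j)\le\zeta_T$ and $\sigma_N(\hat x_T)\le\omega_T$. Taking positive parts of the two coefficients proves \eqref{eq:main}.
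\end{proof}

\section{Proof of Corollary~\ref{cor:design}}

This is the argument of \citet{wxwn}, included for completeness.

\begin{proof}
As a function of $d_T$, the right side of \eqref{eq:main} is continuous and piecewise linear. Its breakpoints are $\pm\Lambda_N$, and its slopes are $-\omega_T$, $\zeta_T-\omega_T\le0$ and $\zeta_T\ge0$. So $d_T=\Lambda_N$ is a minimizer.

Inequality \eqref{eq:tangent} with $(a,\sigma,z)=(-c,1,z_\lambda)$ shows that $A(\lambda,c)\ge(\lambda-c)_+$. Since $\bar q_n$ is nondecreasing and $1$-Lipschitz,
\[
\bar q_n(c)+A(\lambda,c)\ge\bar q_n(\lambda)=\bar q_n(\lambda)+A(\lambda,\lambda).
\]
So $c_n=\Lambda_n$ is a minimizer.

Let $J=\{\Lambda_N^2+\log((1+T/v_0)/k_{\min})\}^{1/2}$. For these choices $D_T(\mathbf c)\le2J$, so the right side of \eqref{eq:main} is at most $4J\eta_T$. Now use $N\ge T/(2b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}

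\begin{proof}
Suppose first that $b=\Theta(\log T)$. By Chernoff's bound, the lower tail of $\chi^2_{b-1}/(b-1)$ at $t<1$ and its upper tail at $t>1$ are at most $(te^{1-t})^{(b-1)/2}$. For large $T$, this is below $\delta/(4T)\le\alpha$ if $t$ is a sufficiently small or sufficiently large constant. Hence $\kappa$ and $W$ are $O(1)$. Together with $\bar\gamma(b)\le g_T$ and $\log T=O(g_T)$, this proves \eqref{eq:rate}. In particular, $\min_b\overline{\mathcal R}_T(b)^2=o(\log T)$.

Now let $b$ be a minimizer, with $T$ large. Recall that $bN\ge T/2$ and $W\ge v_0$. If $\bar\gamma(b)=\frac N2\log(1+b/v_0)$, then $\overline{\mathcal R}_T(b)^2\ge16\log(1+T/v_0)$, which is impossible. So $\bar\gamma(b)=G_k(bN/v_0)\ge g_T/C_k$. The squared confidence coefficient in $\overline{\mathcal R}_T(b)$ is at least $2\kappa\bar\gamma(b)$, and comparison with \eqref{eq:rate} gives
\begin{equation}\label{eq:compare}
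\frac{\kappa b}{\log(1+b/v_0)}=O\Bigl(\frac{\log T}{\log\log T}\Bigr).
\end{equation}
Next we bound $\kappa$ from below. Since $\kappa\ge1$ and $2\phi(1)>5^{-1/2}$, the small-ball estimate used by \citet{wxwn} gives
\[
\frac bT\ge\alpha\ge\mathbb P\bigl(\chi^2_{b-1}\le(b-1)/\kappa\bigr)
\ge\mathbb P\bigl(|Z|\le\kappa^{-1/2}\bigr)^{b-1}\ge(5\kappa)^{-b/2}.
\]
As $b^{2/b}\le4$, it follows that $\kappa\ge T^{2/b}/20$. Write $b=t\log T$. Using $\log(1+b/v_0)\le\log(1+t)+\log(1+v_0^{-1}\log T)$ in \eqref{eq:compare}, we obtain
\[
\frac{t\,e^{2/t}}{1+\log(1+t)}=O(1).
\]
The left side tends to infinity both as $t\to0$ and as $t\to\infty$. Hence $t=\Theta(1)$.
\end{proof}

\end{document}
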